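\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{When Does a Shared TDMA Relay Need to Sense? Exact Stability Regions and the Worst-Case Gain over Static Random Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $M$ sources with Bernoulli traffic that share a half-duplex relay by randomized time division. The destination has multi-packet reception. For one source, Salman, El-Keyi, Nafie and Hasna gave a sufficient condition under which a relay that transmits at random has the same maximum stable throughput as a relay that senses the channel. We give a necessary and sufficient condition that covers every $M$ and the whole stability region. When the time allocation is optimized, random transmission matches all causal listen/transmit policies if and only if at least one source satisfies an explicit inequality. For a prescribed positive allocation, every source must satisfy it. When the condition fails, neither knowledge of the past nor a detector with positive miss probability closes the gap. We also determine the gap exactly for the static scheme in which an empty relay queue sends dummy packets. With optimized allocation, the supremum of the gain of sensing over this scheme, among Rayleigh fading networks of rate $R$, is
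$1+\big(\sqrt{4^{-R}+4M(1-2^{-R})}-2^{-R}\big)/(2M)$.
This equals $2-2^{-R}$ for one source and increases to $1+1/\sqrt M$ as $R\to\infty$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{ursty} sources leave some of their time slots unused, and a relay can use those slots to forward packets that the destination missed. To find them, the relay has to sense the channel. If the destination can decode overlapping packets, the relay may instead transmit without sensing and accept some interference. It is natural to ask when this simpler relay loses nothing, and how much it can lose otherwise.

Cooperation in the idle slots of a time division multiple access (TDMA) uplink was introduced in \cite{sadek}, where the relay never overlaps with a source. The multi-packet reception (MPR) model goes back to \cite{ghez}. In \cite{naware}, the stability region of two-user ALOHA with MPR was determined, and it was shown to become a convex polygon once two normalized success probabilities sum to at least one. Relay queues in random access networks with MPR were analyzed in \cite{pappasMPR,dimitriou}. For two bursty sources and a relay on a collision channel, \cite{pappas} gives inner and outer bounds based on the dominant systems of \cite{rao}. The effect of sensing errors on stable throughput was studied in \cite{fanous}, and \cite{elshafie} compares access with and without sensing for one primary and one secondary user.

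The closest work is that of Salman, El-Keyi, Nafie and Hasna \cite{salman}. They proposed a sensing-based cooperative (SBC) scheme and a decision-based cooperative (DBC) scheme, in which the relay transmits with fixed probabilities and does not sense. For $M$ sources, they obtained inner bounds on the two stability regions by adding dummy packets at the relay and saturating all sources but one. They optimized these bounds numerically through a non-convex program. Their Theorem~1 concerns a single source. It states that the two schemes have the same maximum stable throughput if two inequalities on the success probabilities hold.

In this paper, we treat any number of sources and saturate none of them. We call a source \emph{tolerant} if it satisfies the first of the two inequalities of \cite{salman}, which is (\ref{tolerant}) below. In the model of Section~\ref{model}, our contributions are the following.
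\begin{itemize}
\item We find the exact stability regions of both schemes, with dummy packets and optimized time allocation. The SBC scheme is optimal among all causal listen/transmit policies, including those that know every queue length.
\item With optimized allocation, the DBC scheme attains the same region if and only if \emph{some} source is tolerant. With a prescribed positive allocation, it is optimal if and only if \emph{every} source is tolerant. Both statements hold with or without dummy packets. The converses also cover adaptive policies with imperfect sensing.
\item We find the exact worst-case gain of sensing over the DBC scheme with dummy packets under Rayleigh fading, for every $M$ and every rate. With optimized allocation, the gain is below $1+1/\sqrt M$, and no smaller bound holds at all rates.
\end{itemize}
For $M=1$, it follows that the second inequality in \cite[Theorem~1]{salman} is redundant and that the first is necessary.

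Our proofs use flow balance and quadratic Lyapunov functions, which are standard tools \cite{tassiulas,fayolle}. After a change of variables, the tradeoff within the slots of one source has the algebraic form of the two-user region of \cite{naware}. To our knowledge, the multi-source criteria and the sharp gain are new.

Section~\ref{model} defines the model. Sections~\ref{withsensing} and~\ref{withoutsensing} analyze cooperation with and without sensing. Section~\ref{main} proves the main theorems, Section~\ref{examples} gives examples, and Section~\ref{conclusion} concludes.

\section{System Model}\label{model}

The network is that of \cite{salman}. It has sources $s_1,\dots,s_M$, a half-duplex relay $r$ and a destination $d$. Each slot is assigned independently to $s_i$ with probability $w_i$, and the relay knows the owner of the slot. We call the probability vector $\bw$ the \emph{allocation}. At the end of each slot, a packet joins the queue $Q_{s_i}$ with probability $\lambda_i$, independently of everything else. The owner transmits whenever its queue is nonempty. The slot is then \emph{busy}, and otherwise it is \emph{idle}.

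In each slot the relay either listens or transmits. If it decodes a packet of $s_i$ that $d$ misses, the packet moves to the relay queue $Q_{r_i}$. Acknowledgements are immediate and error-free. Buffers are infinite and initially empty.

\subsection{Physical Layer}

Fading is independent from slot to slot, and the relay acts without knowing the fading in the current slot. Let $f_{mn}$ be the success probability of link $(m,n)$ without interference, and let $g_{mn}^I$ be its success probability when node $I$ also transmits. We write
\begin{gather*}
f_i=f_{s_id},\quad c=f_{rd},\quad a_i=g_{s_id}^{r},\quad b_i=g_{rd}^{s_i},\\
T_i=(1-f_i)f_{s_ir},\qquad F_i=f_i+T_i .
\end{gather*}
Thus a transmitted packet leaves $s_i$ with probability $F_i$ if the relay listens, and with probability $a_i$ if the relay transmits. Throughout, we assume
\begin{equation}\label{assume}
0<a_i\le f_i,\quad 0\le b_i\le c,\quad c>0,\quad T_i>0 .
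\end{equation}
Define
\begin{equation}
p_i=\frac{a_i}{F_i},\quad q_i=\frac{b_i+T_ip_i}{c},\quad \delta_i=1-p_i-q_i .
\end{equation}
Then $0<p_i<1$ and $q_i>0$. The source $s_i$ is \emph{tolerant} if $\delta_i\le0$, that is, if
\begin{equation}\label{tolerant}
f_{rd}-g_{rd}^{s_i}\le \frac{g_{s_id}^{r}\,(T_i+f_{rd})}{T_i+f_{s_id}} .
\end{equation}

In a \emph{Rayleigh network of rate $R>0$}, the signal-to-noise ratios (SNRs) of the links are independent exponential variables with means $P\rho_{m,n}^2>0$. Put $\tau=2^R-1$. A lone packet is decoded if its SNR exceeds $\tau$. If two packets reach $d$ with SNRs $X$ and $Y$, the first is decoded on the event
\begin{equation}\label{event}
\{X>\tau(1+Y)\}\cup\{X,Y>\tau,\ X+Y>2^{2R}-1\},
\end{equation}
and symmetrically for the second.\footnote{These are the two decoding events of \cite[Appendix A]{salman}. The formula there combines them as though they were independent. We use the probability of their union.} Every Rayleigh network satisfies (\ref{assume}).

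\subsection{Relay Policies}

A \emph{general policy} chooses the relay's action from the entire past, the owner of the slot and all current queue lengths, possibly at random. We consider three subclasses.
\begin{itemize}
\item \emph{SBC} \cite{salman}. In an idle slot of $s_i$, the relay transmits from $Q_{r_i}$. In a busy slot of $s_i$, it transmits from $Q_{r_j}$ with a fixed probability $\beta_{ij}$, and listens with the remaining probability.
\item \emph{DBC} \cite{salman}. In every slot of $s_i$, the relay transmits from $Q_{r_j}$ with a fixed probability $\alpha_{ij}$, and listens with the remaining probability.
\item \emph{$\kappa$-imperfect policies}, for $0<\kappa\le1$. Let $\cH_t$ consist of the owner of slot $t$ and the entire past, except for the arrivals at the end of slot $t-1$. The relay acts on $\cH_t$ and a detector output. Given $\cH_t$ and the state of the slot, the output has law $\nu_1$ if the slot is busy and $\nu_0$ if it is idle, where $\nu_1\ge\kappa\nu_0$.
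\end{itemize}
For every $\kappa$, the last class contains all policies that do not sense, however they use feedback. It also allows a binary detector with miss probability $\kappa$ whose detection probability is at least its false alarm probability.

As in the analysis in \cite{salman}, the SBC and DBC schemes send a dummy packet when the selected queue is empty. The \emph{dummy-free} DBC scheme instead sends from the nonempty relay queue of lowest index, and listens if all relay queues are empty.

The network is \emph{stable} if every queue length converges in distribution to a finite random variable. The stability region of a class of policies is the closure of the set of vectors $\bl\ge0$ that some policy in the class stabilizes. For a given $\bw$, we denote the regions of general, SBC, DBC, dummy-free DBC and $\kappa$-imperfect policies by
\[
\cC(\bw),\quad \cS(\bw),\quad \cD(\bw),\quad \cD^\circ(\bw),\quad \cN_\kappa(\bw).
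\]
We omit $\bw$ when the allocation may be chosen together with the policy.

\section{Cooperation With Sensing}\label{withsensing}

In this section, we reduce stability to a finite-dimensional problem and solve that problem for a relay that senses.

\subsection{Slot Profiles}

For an arrival vector $\bl$, put
\begin{equation}
u_i=\frac{\lambda_i}{F_i},\qquad U=\sum_i u_i,\qquad Z=\frac1c\sum_iT_iu_i .
\end{equation}
If transmissions never overlap, the sources need a fraction $U$ of the time and the relay needs a fraction $Z$.

A \emph{profile} of $s_i$ is a vector $(x,y,z,v)\ge0$. Its entries represent the fractions of all slots that belong to $s_i$ and have the following types.
\begin{center}
\begin{tabular}{c|cc}
 & relay listens & relay transmits\\ \hline
busy & $x$ & $y$\\
idle & $v$ & $z$
\end{tabular}
\end{center}
The profile has \emph{length} $x+y+z+v$, \emph{load} $x+p_iy$ and \emph{credit} $z+q_iy$. The credit accounts both for packets that the relay delivers and for packets that bypass it while it transmits. By the definition of $\delta_i$,
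\begin{equation}\label{identity}
\text{length}=\text{load}+\text{credit}+\delta_iy+v .
\end{equation}

A profile is \emph{blind} if $xz=yv$. Equivalently, there is an $\alpha\in[0,1]$ with $y=\alpha(x+y)$ and $z=\alpha(z+v)$. A blind profile can be \emph{padded} to any greater length by adding a multiple of $(0,0,\alpha,1-\alpha)$. Padding preserves blindness and load, and does not decrease the credit.

A \emph{plan} for $(\bl,\bw)$ gives each $s_i$ a profile $(x_i,y_i,z_i,v_i)$ of length $w_i$ and load $u_i$, so that the total credit is at least $Z$. A plan is blind if all its profiles are blind.

\begin{lemma}\label{reduction}
The following statements hold.
\begin{enumerate}
\item[(a)] $\bl\in\cC(\bw)$ if and only if $(\bl,\bw)$ has a plan.
\item[(b)] $\bl\in\cD(\bw)$ if and only if $(\bl,\bw)$ has a blind plan.
\item[(c)] If $\bl\in\cN_\kappa(\bw)$, then $(\bl,\bw)$ has a plan with
\begin{equation}\label{miss}
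y_i\ge\kappa\lambda_i(y_i+z_i)\quad\text{for all } i .
\end{equation}
\item[(d)] $\cD(\bw)\subseteq\cD^\circ(\bw)\subseteq\cN_\kappa(\bw)\subseteq\cC(\bw)$, and $\cS=\cC$.
\end{enumerate}
Statements (a)--(c) also hold for $\cC$, $\cD$ and $\cN_\kappa$, with a plan required for some $\bw$.
\end{lemma}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\subsection{Stability Region Analysis}

We first maximize the credit of one source.

\begin{lemma}\label{best}
A profile of $s_i$ with length $w$ and load $u\ge0$ exists if and only if $u\le w$. The largest credit of such a profile is
\begin{equation}
\Phi_i(u,w)=w-u+(-\delta_i)^+\min\Big\{\frac{u}{p_i},\frac{w-u}{1-p_i}\Big\}.
\end{equation}
If $s_i$ is tolerant, a blind profile attains it. Otherwise, the only maximizer is $(u,0,w-u,0)$.
\end{lemma}
\begin{proof}
The constraints are $x=u-p_iy\ge0$ and $z+v=w-u-(1-p_i)y\ge0$. By (\ref{identity}), the credit is $w-u-\delta_iy-v$. If $\delta_i>0$, it is maximized only at $y=v=0$. If $\delta_i\le0$, take $v=0$ and $y$ as large as possible. Then $x=0$ or $z=0$, so $xz=0=yv$.
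\end{proof}

Lemmas~\ref{reduction} and~\ref{best} give
\begin{equation}\label{Cw}
\cC(\bw)=\Big\{\bl:\ u_i\le w_i\ \forall i,\ \sum_i\Phi_i(u_i,w_i)\ge Z\Big\}.
\end{equation}

Next, we optimize the allocation. Define
\begin{equation}\label{L}
L(\bl)=U+Z+\min_{\substack{0\le y_i\le u_i/p_i\\ \sum_iq_iy_i\le Z}}\ \sum_i\delta_iy_i .
\end{equation}
The minimization is a fractional knapsack problem. It is solved by filling the variables of the tolerant sources in increasing order of $\delta_i/q_i$.

\begin{lemma}\label{regionC}
$\cS=\cC=\{\bl\ge0:L(\bl)\le1\}$.
\end{lemma}
\begin{proof}
Every plan satisfies $y_i\le u_i/p_i$ and
\[
1\ge U+\sum_i(1-p_i)y_i+\Big(Z-\sum_iq_iy_i\Big)^+ .
\]
If $\sum_iq_iy_i>Z$, scale the $y_i$ down until equality holds. This does not increase the right side. The $y_i$ are now feasible in (\ref{L}), and the right side equals $U+Z+\sum_i\delta_iy_i\ge L(\bl)$.

Conversely, let $L(\bl)\le1$ and take a minimizer in (\ref{L}). Set $x_i=u_i-p_iy_i$ and $z_1=Z-\sum_iq_iy_i+1-L(\bl)$, and set the remaining entries to zero. This is a plan of total length one.
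\end{proof}

\section{Cooperation Without Sensing}\label{withoutsensing}

By Lemma~\ref{best}, blindness costs nothing in the slots of a tolerant source. In this section, we compute its cost for a source that is not tolerant. For such a source, $q_i<1$ and
\begin{equation}
m_i:=(1-p_i)(1-q_i)=\delta_i+p_iq_i>p_iq_i .
\end{equation}
We drop the index $i$ where no confusion can arise.

\subsection{Prescribed Allocation}

A blind profile of length $w>0$, load $u\le w$ and parameter $\alpha$ has $x+y=u/(1-(1-p)\alpha)$, which must be at most $w$. Its credit is
\begin{equation}\label{credit}
\alpha\Big(w-\frac{(1-q)u}{1-(1-p)\alpha}\Big).
\end{equation}
The derivative in $\alpha$ is $w-(1-q)u/(1-(1-p)\alpha)^2$, which is nonincreasing. Hence the best choice is
\[
\alpha=\min\Big\{1,\ \frac{1-u/w}{1-p},\ \frac{1-\sqrt{(1-q)u/w}}{1-p}\Big\}.
\]
By Lemma~\ref{reduction}(b), the region $\cD(\bw)$ is given by (\ref{Cw}), with $\Phi_i$ replaced by this value of (\ref{credit}) for each source that is not tolerant and has $w_i>0$.

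\subsection{Optimized Allocation}

When $\bw$ is free, we need the time that a blind profile takes to supply a given credit. For $u,\zeta\ge0$, define
\begin{equation}\label{E}
E(u,\zeta)=
\begin{cases}
\delta\zeta/q, & m\zeta\le q^2u,\\
\delta u/p, & mu\le p^2\zeta,\\
2\sqrt{mu\zeta}-qu-p\zeta, & \text{otherwise.}
\end{cases}
\end{equation}
Since $m>pq$, the first two cases overlap only at the origin. The function $E$ is homogeneous of degree one. Its three cases correspond to the two straight pieces and the curved piece of the ALOHA boundary in \cite{naware}.

For $n\ge1$ and $\delta\in[0,1]$, let
\begin{equation}\label{gamma}
\gamma_n(\delta)=\frac{\sqrt{(1-\delta)^2+4n\delta}-(1-\delta)}{2n}.
\end{equation}
This is the nonnegative root of $n\gamma^2+(1-\delta)\gamma=\delta$. It is strictly increasing in $\delta$, with $\gamma_1(\delta)=\delta$ and $\gamma_n(1)=1/\sqrt n$.

\begin{lemma}\label{excess}
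For a source that is not tolerant:
\begin{enumerate}
\item[(a)] The least length of a blind profile with load $u$ and credit $\zeta$ is $u+\zeta+E(u,\zeta)$.
\item[(b)] $E(u,\cdot)$ is concave and nondecreasing, and $E(u,0)=0$.
\item[(c)] For every $n\ge1$,
\[
2\sqrt{mu\zeta}-qu-p\zeta\le E(u,\zeta)\le\gamma_n(\delta)(nu+\zeta).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\section{The Value of Sensing Under MPR}\label{main}

In this section, we first determine when sensing is needed and then how much it can gain.

\subsection{When Sensing Is Needed}

\begin{theorem}\label{th1}
Assume (\ref{assume}), let $M\ge1$, and let the allocation be optimized.
\begin{enumerate}
\item[(a)] If at least one source is tolerant, then
\[
\cD=\cD^\circ=\cS=\cC=\{\bl\ge0:L(\bl)\le1\}.
\]
\item[(b)] If no source is tolerant, then
\begin{align}
\cS=\cC&=\{\bl\ge0:U+Z\le1\},\label{simplex}\\
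\cD&=\{\bl\ge0:U+Z+\min_kE_k(u_k,Z)\le1\}.\label{regionD}
\end{align}
Moreover, for every $\kappa\in(0,1]$, each $\bl\in\cN_\kappa$ satisfies
\begin{equation}\label{outer}
U+Z+\kappa Z\min_i(\delta_i\lambda_i)\le1 .
\end{equation}
\end{enumerate}
Consequently, each of $\cD$, $\cD^\circ$ and $\cN_\kappa$ equals $\cS$ if and only if (\ref{tolerant}) holds for at least one $i$.
\end{theorem}

\begin{proof}
(a) Let $s_k$ be tolerant, and take a plan for some $\bl\in\cC$. For each $i\ne k$, add $z_i$ to $z_k$ and $v_i$ to $v_k$, and then set $z_i=v_i=0$. This changes the allocation, but preserves every load, the total length and the total credit. The profiles $(x_i,y_i,0,0)$ with $i\neq k$ are blind. By Lemma~\ref{best}, the new profile of $s_k$ can be replaced by a blind one with the same length and load and at least the same credit. Hence $\bl\in\cD$. Lemmas~\ref{reduction}(d) and~\ref{regionC} give the other equalities.

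(b) Since all $\delta_i$ are positive, the minimum in (\ref{L}) is zero. This proves (\ref{simplex}).

To prove (\ref{regionD}), we may assume $\bl\ne0$. Take a blind plan with credits $\zeta_i$, and let $Z'=\sum_i\zeta_i\ge Z>0$. By Lemma~\ref{excess}(b),
\[
E_i(u_i,\zeta_i)\ge\frac{\zeta_i}{Z'}E_i(u_i,Z')\ge\frac{\zeta_i}{Z'}\min_kE_k(u_k,Z).
\]
Summing the lengths and using Lemma~\ref{excess}(a), we obtain
\[
1\ge U+Z'+\sum_iE_i(u_i,\zeta_i)\ge U+Z+\min_kE_k(u_k,Z).
\]
Conversely, suppose that the last expression is at most one, and let $k$ attain the minimum. Give $s_k$ a shortest blind profile with load $u_k$ and credit $Z$. Give every other source the profile $(u_i,0,0,0)$. Padding to total length one yields a blind plan.

Finally, take a plan that satisfies (\ref{miss}). Since $q_i<1$, its credits satisfy $\zeta_i\le y_i+z_i$, and so $y_i\ge\kappa\lambda_i\zeta_i$. Summing (\ref{identity}) gives
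\[
1\ge U+Z+\sum_i\delta_iy_i\ge U+Z+\kappa\sum_i\delta_i\lambda_i\zeta_i ,
\]
which implies (\ref{outer}). Thus $\cN_\kappa$ omits every point of $\cC$ that has $U+Z=1$ and all $\lambda_i>0$. The last assertion follows because $\cD\subseteq\cD^\circ\subseteq\cN_\kappa\subseteq\cC$.
\end{proof}

The proof explains why one tolerant source suffices. All idle time can be assigned to that source, and in its slots the relay has no reason to distinguish idle from busy. If no source is tolerant, it is optimal for the DBC relay to place all its transmissions in the slots of a single source.

In case (b) with $M\ge2$, the vertices of the simplex $\cC$ belong to $\cD$, so $\cC$ is the convex hull of $\cD$. Time sharing does not achieve this hull. Indeed, the proof of (\ref{miss}), and hence that of (\ref{outer}), is unchanged if the allocation follows a predetermined schedule.

When the allocation is prescribed, idle time cannot be moved, and the criterion changes.

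\begin{theorem}\label{th2}
Assume (\ref{assume}), and fix $\bw$ with all $w_i>0$. If every source is tolerant, then $\cD(\bw)=\cD^\circ(\bw)=\cC(\bw)$. Otherwise, $\cD(\bw)$, $\cD^\circ(\bw)$ and $\cN_\kappa(\bw)$ are proper subsets of $\cC(\bw)$ for every $\kappa\in(0,1]$.
\end{theorem}
\begin{proof}
The first statement follows by applying Lemma~\ref{best} to each profile of a plan.

Suppose that $s_k$ is not tolerant, and consider the loads $u_i=\theta w_i$. The function $\sum_i\Phi_i(u_i,w_i)-Z$ is continuous in $\theta$. It equals one at $\theta=0$ and is negative at $\theta=1$, so it vanishes at some $\theta\in(0,1)$. The corresponding $\bl$ lies in $\cC(\bw)$, and every plan for it must give each source its largest possible credit. By Lemma~\ref{best}, $y_k=0$ and $z_k=(1-\theta)w_k>0$. Since $\lambda_k>0$, condition (\ref{miss}) fails. Hence $\bl\notin\cN_\kappa(\bw)$, and Lemma~\ref{reduction}(d) completes the proof.
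\end{proof}

We now specialize to the setting of \cite[Theorem~1]{salman}.

\begin{corollary}\label{single}
Assume (\ref{assume}), let $M=1$, and put $\lambda^*=(bF+aT)/(b+T)$. The maximum stable throughput of the SBC scheme is $\max\{\lambda^*,\,cF/(c+T)\}$. That of the DBC scheme with dummy packets is $\lambda^*$ if
\begin{equation}\label{second}
cT(1-p)\le(b+T)(b+Tp),
\end{equation}
and is $F\big(\sqrt{1-q}+\sqrt{(1-p)T/c}\,\big)^{-2}$ otherwise. The two are equal if and only if (\ref{tolerant}) holds. Moreover, (\ref{tolerant}) implies (\ref{second}).
\end{corollary}
\begin{proof}
Let $\eta=T/c$. Then $Z=\eta u$, $q\ge\eta p$, and $F/\lambda^*=1+\eta+\delta\eta/q$. The feasible interval in (\ref{L}) is $0\le y\le\eta u/q$. So $L=u\min\{1+\eta,F/\lambda^*\}$, which gives the SBC throughput.

If $\delta\le0$, then $c(1-p)\le b+Tp$, so (\ref{second}) holds. Both throughputs then equal $\lambda^*$ by Theorem~\ref{th1}(a).

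If $\delta>0$, the DBC throughput is $F/(1+\eta+E(1,\eta))$, and it is strictly smaller than the SBC throughput by Theorem~\ref{th1}. The second case of (\ref{E}) does not occur, because $m>pq\ge p^2\eta$. The condition $m\eta\le q^2$ of the first case rearranges to (\ref{second}). In the third case, $1+\eta+E(1,\eta)=(\sqrt{1-q}+\sqrt{(1-p)\eta})^2$.
\end{proof}

The value $\lambda^*$ is the throughput in \cite[Theorem~1]{salman}. The second hypothesis of that theorem reads $c-b\le (T+b)^2/(T(1-p))-(T+2b)$, which is equivalent to (\ref{second}). It can therefore be removed.

\subsection{How Much Sensing Can Gain}

Define the \emph{sensing gains}
\begin{align*}
\Gamma&=\inf\{g\ge1:\cC\subseteq g\cD\},\\
\Gamma(\bw)&=\inf\{g\ge1:\cC(\bw)\subseteq g\cD(\bw)\}.
\end{align*}
Since $\cS=\cC$, the number $\Gamma$ is the largest ratio of SBC throughput to DBC throughput over all directions of $\bl$. Here the DBC scheme uses dummy packets.

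\begin{theorem}\label{th3}
Let $M\ge1$, and let $\bw$ have all $w_i>0$.
\begin{enumerate}
\item[(a)] Under (\ref{assume}), with $\bar\delta=\max_i\delta_i^+$,
\[
\Gamma\le1+\gamma_M(\bar\delta)<1+\frac1{\sqrt M},\qquad \Gamma(\bw)\le1+\bar\delta<2 .
\]
\item[(b)] Over all Rayleigh networks with $M$ sources and rate $R>0$,
\begin{align}
\sup\Gamma&=1+\frac{\sqrt{4^{-R}+4M(1-2^{-R})}-2^{-R}}{2M},\label{sharp}\\
\sup\Gamma(\bw)&=2-2^{-R}.\label{sharpw}
\end{align}
\end{enumerate}
In particular, the constants $1+1/\sqrt M$ and $2$ in (a) cannot be lowered.
\end{theorem}

The proof uses the following properties of Rayleigh fading.

\begin{lemma}\label{rayleigh}
Fix $R>0$.
\begin{enumerate}
\item[(a)] In every Rayleigh network of rate $R$, $\delta_i\le1-2^{-R}$ for all $i$.
\item[(b)] In such a network, $s_i$ is tolerant if $R\le1$ and $\rho_{s_i,d}^2\ge\rho_{r,d}^2$.
\item[(c)] For each $\eta>0$, there is a sequence of Rayleigh networks of rate $R$ with $M$ statistically identical sources such that $T/c=\eta$, $p\to0$ and $q\to2^{-R}$.
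\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
(a) If some source is tolerant, then $\Gamma=1$. Otherwise, let $\bl\in\cC$ and choose $k$ with $Mu_k\le U$. Lemma~\ref{excess}(c) with $n=M$ gives
\[
U+Z+E_k(u_k,Z)\le(1+\gamma_M(\bar\delta))(U+Z)\le1+\gamma_M(\bar\delta).
\]
By homogeneity and (\ref{regionD}), $\bl/(1+\gamma_M(\bar\delta))\in\cD$.

For prescribed $\bw$, take a plan for $(\bl,\bw)$ with credits $\zeta_i$, and let $g=1+\bar\delta$. If $s_i$ is tolerant, take its blind maximizer from Lemma~\ref{best} and divide it by $g$. If it is not, then $u_i+\zeta_i\le w_i$ by (\ref{identity}). Lemma~\ref{excess} with $n=1$ then provides a blind profile with load $u_i/g$, credit $\zeta_i/g$ and length at most $(1+\delta_i)(u_i+\zeta_i)/g\le w_i$. After padding, these profiles form a blind plan for $(\bl/g,\bw)$. The strict inequalities in (a) follow from $\bar\delta<1$.

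(b) The upper bounds follow from (a) and Lemma~\ref{rayleigh}(a). For the lower bounds, put
\[
q_0=2^{-R},\qquad \gamma=\gamma_M(1-q_0),\qquad \eta=\frac{M\gamma+q_0}{M\gamma},
\]
and take the networks of Lemma~\ref{rayleigh}(c). Both $\delta$ and $m$ tend to $1-q_0>0$, so eventually no source is tolerant. The loads $u_i=1/(M(1+\eta))$ have $U+Z=1$. By (\ref{simplex}), (\ref{regionD}) and Lemma~\ref{excess}(c),
\[
\Gamma-1\ge\frac{E(1/M,\eta)}{1+\eta}\ge\frac{2\sqrt{m\eta/M}-q/M-p\eta}{1+\eta}.
\]
Since $1-q_0=\gamma(M\gamma+q_0)$, the last numerator tends to
\[
\frac{2(M\gamma+q_0)-q_0}{M}=\gamma(1+\eta).
\]
This proves (\ref{sharp}).

For (\ref{sharpw}), use $M$ identical sources again, but take the value of $\eta$ chosen above for a single source. Let $u_i=w_i/(1+\eta)$. The profiles $(u_i,0,\eta u_i,0)$ show that $\bl\in\cC(\bw)$. Any blind plan for $(\bl/g,\bw)$ has total credit at least $\eta U/g$, so some $s_i$ has credit at least $\eta u_i/g$. Lemma~\ref{excess}(a) and (b) give
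\[
w_i\ge\frac{u_i}{g}\big(1+\eta+E(1,\eta)\big).
\]
Hence $\Gamma(\bw)\ge1+E(1,\eta)/(1+\eta)$. By the preceding computation for a single source, the lower limit of this bound is at least $1+\gamma_1(1-q_0)=2-2^{-R}$.

Letting $R\to\infty$ proves the last assertion.
\end{proof}

\section{Numerical Examples}\label{examples}

Table~\ref{table} evaluates (\ref{sharp}). Its first column is also the worst-case gain for a prescribed allocation with any number of sources. The decrease along each row therefore comes from the freedom to choose $\bw$.

\begin{table}[h]
\centering
\caption{Worst-case sensing gain with optimized allocation}\label{table}
\begin{tabular}{c|cccc}
 & $M=1$ & $M=2$ & $M=10$ & $M=100$\\ \hline
$R=1$ & 1.500 & 1.390 & 1.200 & 1.068\\
$R=2$ & 1.750 & 1.553 & 1.262 & 1.085\\
$R\to\infty$ & 2.000 & 1.707 & 1.316 & 1.100
\end{tabular}
\end{table}

Consider next the first configuration in \cite[Section V]{salman}. It has $M=2$, $R=1$, $\rho_{s_1,d}^2=0.02$, $\rho_{s_2,d}^2=0.84$ and $\rho_{r,d}^2=0.03$. The inner bounds computed there give $s_1$ a smaller throughput under DBC than under SBC. By Lemma~\ref{rayleigh}(b), however, $s_2$ is tolerant. With optimized allocation, the exact regions therefore coincide. The DBC relay achieves this by using idle slots of $s_2$, which are absent when $s_2$ is treated as saturated.

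\section{Conclusion}\label{conclusion}

For a shared TDMA relay with MPR and Bernoulli arrivals, one inequality per source decides whether sensing enlarges the stability region. With optimized allocation, one tolerant source makes sensing unnecessary. Without a tolerant source, no $\kappa$-imperfect policy attains the full region. We also found the exact region of the DBC scheme with dummy packets and its worst-case loss under Rayleigh fading.

The upper bounds on the gain apply to the dummy-free scheme and to the best adaptive policy as well, since their regions contain $\cD$. When the tolerance criterion fails, we have not determined those larger regions exactly, and we do not claim that the bounds are sharp for them.

\appendices

\section{Proof of Lemma~\ref{reduction}}\label{appA}

\subsection{Necessity}

Suppose that a policy stabilizes $\bl$. Each queue length at time $n$ is at most $n$, and its laws are tight. Its expectation is therefore $o(n)$.

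Let $x_i(n),y_i(n),z_i(n),v_i(n)$ be the expected fractions of the first $n$ slots that belong to $s_i$ and have the four types. They sum to $w_i$. The relay's action is independent of the current fading, so
\begin{align*}
\tfrac1n\mathbb{E}Q_{s_i}^n&=\lambda_i-F_ix_i(n)-a_iy_i(n),\\
\tfrac1n\mathbb{E}\sum_jQ_{r_j}^n&\ge\sum_i\big(T_ix_i(n)-b_iy_i(n)-cz_i(n)\big).
\end{align*}
The second relation is an inequality because dummy packets remove nothing. Along a convergent subsequence, we obtain $x_i+p_iy_i=u_i$ and
\begin{equation}\label{flow}
\sum_iT_ix_i\le\sum_i(b_iy_i+cz_i).
\end{equation}
After substituting $x_i=u_i-p_iy_i$, (\ref{flow}) is equivalent to $\sum_i(z_i+q_iy_i)\ge Z$. The limit is thus a plan.

Under the DBC scheme, put $\alpha_i=\sum_j\alpha_{ij}$. Then $y_i=\alpha_i(x_i+y_i)$ and $z_i=\alpha_i(z_i+v_i)$, so the plan is blind.

Under a $\kappa$-imperfect policy, consider any slot $t$ after the first, and condition on $\cH_t$ with owner $s_i$. Let $\phi_1$ and $\phi_0$ be the probabilities that the relay transmits, given that the slot is busy or idle, respectively. Since $\nu_1\ge\kappa\nu_0$ and $\kappa\le1$, we have $\phi_1\ge\kappa\max\{\phi_0,\phi_1\}$. The latest arrival at $s_i$ is independent of $\cH_t$, so the slot is busy with conditional probability at least $\lambda_i$. Hence
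\begin{align*}
\mathbb{P}\{\text{busy, transmit}\mid\cH_t\}&\ge\lambda_i\phi_1\\
&\ge\kappa\lambda_i\,\mathbb{P}\{\text{transmit}\mid\cH_t\}.
\end{align*}
Averaging gives (\ref{miss}).

The set of triples $(\bl,\bw,\text{plan})$ is compact. It remains so when blindness or (\ref{miss}) is imposed. The necessary conditions therefore pass to the closures, for both prescribed and optimized $\bw$.

\subsection{A Drift Criterion}

Assume that all $w_i>0$. Consider a rule that, in a slot of $s_i$, selects $Q_{r_j}$ with probability $\beta_{ij}$ if the slot is busy and $\sigma_{ij}$ if it is idle. The rule sends a dummy packet if that queue is empty, and listens if no queue is selected. Put $\beta_i=\sum_j\beta_{ij}$ and
\[
\mu_i=w_i\big((1-\beta_i)F_i+\beta_ia_i\big)>0,\qquad \bar B_i=\lambda_i/\mu_i .
\]
For $B\in\mathbb{R}^M$, define the affine functions
\begin{multline*}
\Delta_j(B)=w_j(1-\beta_j)T_jB_j\\
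-\sum_iw_i\big(\beta_{ij}b_iB_i+\sigma_{ij}c(1-B_i)\big).
\end{multline*}
We claim that the network is stable if, for all $j$,
\begin{equation}\label{criterion}
\bar B_j<1,\qquad \Delta_j(\bar B)<0,\qquad \sum_i\sigma_{ij}>0 .
\end{equation}

The queue lengths form a Markov chain with bounded increments. From any state, there is a positive probability that no packets arrive while first the source queues and then the relay queues are emptied. The empty state has a self-loop. The chain on the states reachable from it is therefore irreducible and aperiodic.

We use Foster's criterion \cite{fayolle}. It states that an irreducible chain is positive recurrent if some nonnegative function has finite drift everywhere and drift at most $-1$ outside a finite set. Here drift means the conditional expectation of the one-step change.

Let $B_i=\mathbf{1}\{Q_{s_i}>0\}$. The drift of $Q_{s_i}$ is $\mu_i(\bar B_i-B_i)$. When $Q_{r_j}>0$, the drift of $Q_{r_j}$ is
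\[
\Delta_j(B)=\Delta_j(\bar B)+\sum_ik_{ij}(B_i-\bar B_i)
\]
for some real constants $k_{ij}$. Consequently,
\[
H_j=Q_{r_j}+\sum_i\frac{k_{ij}}{\mu_i}Q_{s_i}
\]
has the constant drift $\Delta_j(\bar B)$ whenever $Q_{r_j}>0$.

Choose $\varepsilon>0$ smaller than every $-\Delta_j(\bar B)$ and every $\mu_i-\lambda_i$. When $Q_{r_j}=0$, the value $|H_j|$ is at most a constant times $\sum_iQ_{s_i}$. Since increments are bounded, there is a constant $C$ such that, in every state,
\begin{align*}
\operatorname{drift}(H_j^2)&\le-2\varepsilon Q_{r_j}+C\Big(1+\sum_iQ_{s_i}\Big),\\
\operatorname{drift}(Q_{s_i}^2)&\le-2\varepsilon Q_{s_i}+1 .
\end{align*}
Let $N=1+MC/(2\varepsilon)$. The function $\sum_jH_j^2+N\sum_iQ_{s_i}^2$ has drift at most
\[
M(C+N)-2\varepsilon\sum_i(Q_{s_i}+Q_{r_i}).
\]
The chain is thus positive recurrent and aperiodic, which proves the claim.

Condition (\ref{criterion}) also suffices for the dummy-free DBC scheme. Let $K=\sum_jQ_{r_j}$ and $H=\sum_jH_j$. When $K>0$, the drifts of the source queues are unchanged and the drift of $K$ is $\sum_j\Delta_j(B)$. So $H$ has drift $\sum_j\Delta_j(\bar B)<0$. When $K=0$, the service probability of $s_i$ is $w_iF_i\ge\mu_i$. The same argument now applies to $H^2+N\sum_iQ_{s_i}^2$ for large $N$.

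\subsection{Sufficiency}

Take a plan for $(\bl,\bw)$ and let $0<\theta<1$. It suffices to stabilize $\theta\bl$. The case $\bl=0$ is trivial, so assume $Z>0$. Sources with $w_i=0$ have $\lambda_i=0$ and may be deleted.

For a general plan, choose $\beta_i\in[0,1]$ with $y_i=\beta_i(x_i+y_i)$, and let $\sigma_i=1$. For a blind plan, let $\beta_i=\sigma_i$ be the parameter $\alpha$ of the $i$th profile. In both cases, $\sigma_i(z_i+v_i)\ge z_i$. Also $\sum_i\sigma_iw_i>0$, because the total credit is positive.

Set $\beta_{ij}=\beta_i\pi_j$ and $\sigma_{ij}=\sigma_i\pi_j$, where $\pi$ is a probability vector to be chosen. For a blind plan, this is a DBC policy. At arrival vector $\theta\bl$, we have
\[
\bar B_i=\frac{\theta(x_i+y_i)}{w_i}<1,\qquad \Delta_j(\bar B)=\theta T_jx_j-\pi_jJ,
\]
where, by (\ref{flow}),
\begin{align*}
J&=\sum_i\Big(\theta b_iy_i+c\sigma_i\big(w_i-\theta(x_i+y_i)\big)\Big)\\
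&\ge\theta\sum_iT_ix_i+(1-\theta)c\sum_i\sigma_iw_i>\theta\sum_iT_ix_i .
\end{align*}
We can therefore choose $\pi$ with $\pi_j>\theta T_jx_j/J$ for every $j$. Then (\ref{criterion}) holds. This completes (a) and (b), and shows that $\cD(\bw)\subseteq\cD^\circ(\bw)$. The other two inclusions in (d) follow from the definitions.

It remains to show that $\cC\subseteq\cS$. Start from a general plan and the same $\beta_i$. Let $\pi$ be a probability vector with $T_jx_j=\pi_j\sum_iT_ix_i$ for all $j$. Use the allocation
\[
w_j'=\theta\Big(x_j+y_j+\pi_j\sum_iz_i\Big)+\varepsilon',
\]
where $\varepsilon'$ makes the entries sum to one. Since $\theta<1$, we have $\varepsilon'>0$. Take $\beta_{ij}=\beta_i\pi_j$ and $\sigma_{ij}=\mathbf{1}\{i=j\}$, which is an SBC policy. At arrival vector $\theta\bl$, we have $\bar B_j=\theta(x_j+y_j)/w_j'<1$ and, by (\ref{flow}),
\[
\Delta_j(\bar B)=\theta\pi_j\sum_i(T_ix_i-b_iy_i-cz_i)-c\varepsilon'<0 .
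\]
So (\ref{criterion}) holds again. \qed

\section{Proof of Lemma~\ref{excess}}\label{appB}

If $u=0$ or $\zeta=0$, then $E(u,\zeta)=0$ and the profile $(u,0,\zeta,0)$ is blind. It is shortest by (\ref{identity}), and (c) is immediate. The function $E(0,\cdot)$ is identically zero. We now assume $u,\zeta>0$.

(a) A profile with load $u$ and credit $\zeta$ has $x=u-py$ and $z=\zeta-qy$. Blindness rules out $y=0$ and forces $v=xz/y$. The blind profiles are thus parametrized by $0<y\le\min\{u/p,\zeta/q\}$. By (\ref{identity}), the length exceeds $u+\zeta$ by
\begin{equation}\label{convex}
\delta y+\frac{(u-py)(\zeta-qy)}{y}=my+\frac{u\zeta}{y}-qu-p\zeta .
\end{equation}
This convex function of $y$ is minimized at
\[
y=\min\big\{\zeta/q,\ u/p,\ \sqrt{u\zeta/m}\big\}.
\]
The three possibilities give the three cases of (\ref{E}), in the same order.

(b) For fixed $u$, the function $E$ is continuous in $\zeta$. Its derivative is $\delta/q$ for $\zeta<q^2u/m$, and is zero for $\zeta>mu/p^2$. In between, the derivative is $\sqrt{mu/\zeta}-p$, which decreases from $\delta/q$ to zero.

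(c) The lower bound is the minimum of the right side of (\ref{convex}) over all $y>0$. For the upper bound, let $\gamma=\gamma_n(\delta)$. Since $q+np\ge1-\delta$,
\[
(n\gamma+q)(\gamma+p)\ge n\gamma^2+(1-\delta)\gamma+pq=m .
\]
The arithmetic--geometric mean inequality gives
\[
2\sqrt{mu\zeta}\le(n\gamma+q)u+(\gamma+p)\zeta .
\]
This proves the bound for $q^2u/m\le\zeta\le mu/p^2$. The ratio $E(u,\zeta)/(nu+\zeta)$ increases with $\zeta$ to the left of this interval and decreases to its right. The bound therefore holds for all $\zeta$. \qed

\section{Proof of Lemma~\ref{rayleigh}}\label{appC}

Drop the index $i$. Let $X$ and $Y$ be the SNRs of the source and the relay at $d$, with means $\bar X$ and $\bar Y$, and put $\xi=\bar X/\bar Y$. Then $c=e^{-\tau/\bar Y}$ and $f=e^{-\tau/\bar X}=c^{1/\xi}$. Conditioning on the interferer gives
\begin{align*}
\mathbb{P}\{X>\tau(1+Y)\}&=\frac{f\xi}{\xi+\tau},\\
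\mathbb{P}\{Y>\tau(1+X)\}&=\frac{c}{1+\tau\xi}.
\end{align*}
The second event in (\ref{event}) has probability at most $fc$. Hence
\begin{equation}\label{ab}
\frac af\ge\frac{\xi}{\xi+\tau},\qquad \frac1{1+\tau\xi}\le\frac bc\le\frac1{1+\tau\xi}+f .
\end{equation}
We also have the identity
\begin{equation}\label{pq}
1-\delta=p+q=\frac bc+\frac af\cdot\frac{1+T/c}{1+T/f}.
\end{equation}

(a) If $\xi\le1$, then $1-\delta\ge b/c\ge1/(1+\tau)=2^{-R}$. If $\xi\ge1$, then $f\ge c$, so the last factor in (\ref{pq}) is at least one. Thus
\begin{equation}\label{strong}
1-\delta\ge\frac1{1+\tau\xi}+\frac{\xi}{\xi+\tau},
\end{equation}
and the second term alone is at least $2^{-R}$.

(b) Here $\xi\ge1$ and $\tau\le1$. The right side of (\ref{strong}) is then at least $1/(1+\xi)+\xi/(\xi+1)=1$.

(c) Fix $\xi<1$ and let $\bar Y\to0$. Then $c\to0$ and $f/c\to0$. For small $c$, choose the source--relay variance so that $f_{sr}=\eta c/(1-f)$, which lies in $(0,1)$. Then $T=\eta c$ and $p\le f/(\eta c)\to0$. By (\ref{ab}),
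\[
q=\frac bc+\eta p\to\frac1{1+\tau\xi}.
\]
Letting $\xi\uparrow1$ along a diagonal sequence completes the proof. \qed

\end{document}
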